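# Wasserstein Stability of Graph Signal Generation by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time generative models for graph signals depend on a graph that is seldom known exactly. Schmidt and Mateos recently bounded the Wasserstein distance between the distributions generated on a nominal graph and on a perturbed one. We give a shorter proof of their theorem, with the same constants and no added hypothesis. We divide the squared trajectory error by a deterministic function of time, bound the derivative of the quotient by completing a square, and integrate once. The proof needs no Grönwall-type lemma, no Minkowski integral inequality, and no analysis of the times at which the trajectories meet. We also show that the bound is attained, and we shorten the main computation behind the associated filter design.

## I. Introduction

Topological Schrödinger bridges and flow matching [4], [5] generate graph signals by running a differential equation whose drift adds a graph filter to a graph neural network (GNN). An error in the graph affects the drift at every instant. Schmidt and Mateos [1, Thm. 1] quantified its cumulative effect on the generated distribution, following their earlier work [2], [3] and the GNN stability theory of [6]. This paper looks for the most direct proof of that theorem.

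**Existing stability arguments.** The usual first step is to drive the two models with the same noise and estimate their difference $\mathbf z_t$. There are three common ways to continue.

1. *Estimate $\|\mathbf z_t\|$ along each path.* This classical method [7, Sec. I.10] is the one used in [1, App. D]. That proof divides by $\|\mathbf z_t\|$, restricts to a connected component of the set where it is positive, and applies Grönwall's inequality. It then returns to mean squares through Minkowski's integral inequality.
2. *Estimate $\mathbb E\|\mathbf z_t\|^2$ by a nonlinear differential inequality.* This is Stéphanovitch's method for general diffusions [8, Prop. 1], [9, Lemma 1], and the shortest earlier route we know to the right constant. It differentiates under the expectation and invokes a nonlinear Grönwall lemma, which deals with the singularity of the square root at zero.
3. *Linearize by Young's inequality with a fixed weight,* as in [10, Lemma A.10]. This avoids the singularity but gives a worse constant.

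For ordinary differential equations with differentiable drifts, one can also use the Alekseev–Gröbner formula [11].

**Contributions in context.** We keep the standard coupling and replace the estimate that follows it. Our argument stays quadratic, like the third method, yet gives the constant of the first two. The idea of differentiating a squared distance divided by a function of time is borrowed. Wang uses it to prove Harnack inequalities [12, proof of Lemma 2.1], and time-varying quadratic bounds are standard in reachability analysis [13]. Our contribution is to choose the quotient that turns [1, Thm. 1] into a single computation.

**Paper outline.** Section II fixes the model. Section III states the theorem, explains the proof, and shows that the constant is attained. Section IV treats filter design, and Section V concludes. The proofs are in the appendices and use no result of [1].

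## II. Preliminaries and Problem Statement

The setting and notation are those of [1]. We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for signals with several features) and $\mathcal P$ for the set of $N\times N$ permutation matrices.

### A. Graphs and Their Perturbations

A graph on $N$ nodes is described by a symmetric graph shift operator (GSO) $\mathbf L\in\mathbb R^{N\times N}$, and a graph filter is a polynomial in $\mathbf L$. In the relative perturbation model [6], a perturbed GSO $\widetilde{\mathbf L}$ is written as

$$
\mathbf P^\top\widetilde{\mathbf L}\mathbf P=\mathbf L+\tfrac12(\mathbf E\mathbf L+\mathbf L\mathbf E),\qquad \mathbf P\in\mathcal P,\quad \mathbf E=\mathbf E^\top. \tag{1}
$$

Let $(\mathbf E^\star,\mathbf P_0)$ be a solution with the smallest spectral norm $\|\mathbf E\|_2$, and suppose that $\|\mathbf E^\star\|_2\le\varepsilon$.

### B. Generative Dynamics

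Signals are generated on the time interval $[0,1]$ by

$$
d\mathbf x_t=b_t(\mathbf x_t;\mathbf L)\,dt+\mathbf\Sigma_t\,d\mathbf w_t,\qquad
b_t(\mathbf x;\mathbf L)=\mathbf H_t(\mathbf L)\mathbf x+\boldsymbol\alpha_t+u_{\boldsymbol\theta}(g(\mathbf x,t);\mathbf L). \tag{2}
$$

Here $\mathbf w$ is a standard Brownian motion, $\mathbf H_t$ is a graph filter, $\boldsymbol\alpha_t$ is a bias, $u_{\boldsymbol\theta}$ is a GNN, and $g$ supplies the time variable to the network. The standing symmetry assumptions are

$$
g(\mathbf P\mathbf x,t)=\mathbf Pg(\mathbf x,t),\qquad \mathbf P\boldsymbol\alpha_t=\boldsymbol\alpha_t,\qquad \mathbf P\mathbf\Sigma_t=\mathbf\Sigma_t\mathbf P\qquad(\mathbf P\in\mathcal P). \tag{3}
$$

As in [1], the drift is Lipschitz in $\mathbf x$ and (2) is well posed for both GSOs. Its solution from $\mathbf x_0$ is denoted by $\Phi_t(\mathbf x_0;\mathbf L)$.

### C. Problem Formulation

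Let $\mathbf x_0$ have an arbitrary distribution $p_0$. For $\mathbf P\in\mathcal P$, let $\pi_t^{\mathbf P}$ be the law of $\Phi_t(\mathbf P^\top\mathbf x_0;\mathbf L)$, and let $\widetilde\pi_t^{\mathbf P}$ be the law of $\mathbf P^\top\Phi_t(\mathbf x_0;\widetilde{\mathbf L})$. We want to bound $\min_{\mathbf P}W_2(\widetilde\pi_t^{\mathbf P},\pi_t^{\mathbf P})$, where $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E\|\mathbf x-\mathbf y\|^2$ over all couplings of $\mathbf x\sim\mu$ and $\mathbf y\sim\nu$.

## III. Stability Properties

The theorem of [1] makes two hypotheses on the drift, each for all $\mathbf x,\mathbf y\in\mathbb R^N$ and $s\in[0,1]$. The first is *structural stability*:

$$
\|\mathbf P_0^\top b_s(\mathbf x;\widetilde{\mathbf L})-b_s(\mathbf P_0^\top\mathbf x;\mathbf L)\|\le\gamma_H\|\mathbf x\|+\gamma_u\|g(\mathbf x,s)\|. \tag{4}
$$

Here $\gamma_H=\Gamma_H\varepsilon+R\varepsilon^2$ and $\gamma_u=\Gamma_u\varepsilon+R\varepsilon^2$. The numbers $\Gamma_H,\Gamma_u\ge0$ are the stability constants of the filter and the GNN, and $R\ge0$ is the constant implicit in the $\mathcal O(\varepsilon^2)$ term of [1]. The second is the *one-sided Lipschitz condition*, with $m_b$ of either sign:

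$$
\langle b_s(\mathbf x;\widetilde{\mathbf L})-b_s(\mathbf y;\widetilde{\mathbf L}),\mathbf x-\mathbf y\rangle\le m_b\|\mathbf x-\mathbf y\|^2. \tag{5}
$$

If such bounds are given separately for the filter and the GNN, adding them yields (4) and (5) with $m_b=m_H+m_u$, because the bias cancels in both.

**Theorem 1** (Schmidt and Mateos [1]). *Assume (3)–(5). Set $\Omega_t=\int_0^te^{m_b(t-s)}ds$ and*

$$
\begin{aligned}
C_{H,t}&=\max_{\mathbf P\in\mathcal P}\sup_{s\in[0,t]}\big(\mathbb E\|\Phi_s(\mathbf P^\top\mathbf x_0;\mathbf L)\|^2\big)^{1/2},\\
C_{u,t}&=\max_{\mathbf P\in\mathcal P}\sup_{s\in[0,t]}\big(\mathbb E\|g(\Phi_s(\mathbf P^\top\mathbf x_0;\mathbf L),s)\|^2\big)^{1/2}.
\end{aligned}
$$

*Then, for every initial distribution $p_0$ and every $t\in[0,1]$,*

$$
\begin{aligned}
\min_{\mathbf P\in\mathcal P}W_2(\widetilde\pi_t^{\mathbf P},\pi_t^{\mathbf P})
&\le\Omega_t(\gamma_HC_{H,t}+\gamma_uC_{u,t})\\
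&=\Omega_t(\Gamma_HC_{H,t}+\Gamma_uC_{u,t})\,\varepsilon+R\,\Omega_t(C_{H,t}+C_{u,t})\,\varepsilon^2.
\end{aligned}\tag{6}
$$

*Proof.* Given in Appendix A.

This is the bound of [1] with its remainder written out. Infinite moments are allowed, with the convention $0\cdot\infty=0$.

The idea is easiest to see when $m_b=0$. The error then satisfies $\langle\mathbf z_s,\dot{\mathbf z}_s\rangle\le\langle\mathbf z_s,\mathbf r_s\rangle$, where $\mathbf r_s$ is the mismatch of the two drifts along the nominal path. For any $c>0$,

$$
\frac{d}{ds}\frac{\|\mathbf z_s\|^2}{c+s}\le2\Big\langle\frac{\mathbf z_s}{c+s},\mathbf r_s\Big\rangle-\Big\|\frac{\mathbf z_s}{c+s}\Big\|^2\le\|\mathbf r_s\|^2 .
$$

Differentiating the denominator supplies the negative term that completes the square. The unknown $\mathbf z_s$ is absent from the final bound, so no comparison lemma is needed. Both sides are already quadratic, so after integration their expectations are the mean squares that the theorem concerns. General $m_b$ requires only an exponential weight.

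The next example shows that this computation loses nothing in (6).

**Example 1** (Equality). Let $\mathbf L$ be the normalized adjacency matrix of a regular graph, so that $\mathbf L\mathbf 1=\mathbf 1$ and $\|\mathbf L\|_2=1$. Put $\widetilde{\mathbf L}=(1+\varepsilon)\mathbf L$. Taking norms in (1) shows that $(\varepsilon\mathbf I,\mathbf I)$ is an optimal pair. Choose $\mathbf H_t=m\mathbf I$, $g\equiv\mathbf 1$ and $u_{\boldsymbol\theta}(\mathbf v;\mathbf L)=\mathbf L\mathbf v$, with zero bias, noise and initial state. Then (4) and (5) hold with $\Gamma_H=R=0$, $\Gamma_u=1$ and $m_b=m$. The two solutions are $\Omega_t\mathbf 1$ and $(1+\varepsilon)\Omega_t\mathbf 1$, so both sides of (6) equal $\varepsilon\Omega_t\sqrt N$.

By contrast, a fixed Young weight does not recover (6). Take $m_b=0$, $t=1$ and $\mathbb E\|\mathbf r_s\|^2\le D^2$. The inequality $2\langle\mathbf z,\mathbf r\rangle\le\beta\|\mathbf z\|^2+\|\mathbf r\|^2/\beta$ leads to $\mathbb E\|\mathbf z_1\|^2\le D^2(e^\beta-1)/\beta^2$. For every $\beta>0$, the factor multiplying $D^2$ is at least $1/\beta+1/2+\beta/6>1.3$, whereas the theorem requires $1$.

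## IV. Stabilizing Graph Filters

This section is not needed for Theorem 1. To reduce $\Gamma_H$, Schmidt and Mateos minimize the integral Lipschitz constant of the filter response $h$,

$$
C_{\mathrm{IL}}(h)=\sup_{0\le\lambda_1<\lambda_2\le2}\frac{\lambda_1+\lambda_2}{2}\cdot\frac{|h(\lambda_2)-h(\lambda_1)|}{\lambda_2-\lambda_1},
$$

subject to a smoothing constraint. Their optimality results [1, Props. 3 and 4] rest on the following identity.

**Proposition 1** ([1, App. F]). *Let $K\ge2$ be an integer, let $b>0$, and set $h(\lambda)=-b[1-(1-\lambda/2)^K]$. Then $C_{\mathrm{IL}}(h)=b/2$.*

*Proof.* Given in Appendix B.

The original proof uses a binomial expansion and two cases. Ours uses the classical fact, familiar from the Hermite–Hadamard inequality, that the average of a convex function cannot decrease when the interval is widened about its midpoint.

## V. Conclusion

Once the two models share their noise, the stability theorem of [1] follows from one completed square and one integration. The gain is in the proof: the theorem is unchanged, and our pathwise estimate (10) can also be deduced from the one in [1] by the Cauchy–Schwarz inequality. Methods 1 and 2 can give finer bounds when the drift mismatch varies strongly in time. Theorem 1 uses only the supremum of its mean square, and for that purpose the quadratic estimate is sharp.

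## Appendix A: Proof of Theorem 1

Fix $t$, and write $\mathbf P=\mathbf P_0$, $m=m_b$ and $D=\gamma_HC_{H,t}+\gamma_uC_{u,t}$.

**Coupling.** Let $\boldsymbol\zeta\sim p_0$ be independent of $\mathbf w$. Let $\mathbf x_s$ solve (2) on $\mathbf L$, started at $\mathbf P^\top\boldsymbol\zeta$ and driven by $\mathbf w$. Let $\widetilde{\mathbf x}_s$ solve (2) on $\widetilde{\mathbf L}$, started at $\boldsymbol\zeta$ and driven by the Brownian motion $\mathbf P\mathbf w$. Define

$$
\mathbf z_s=\widetilde{\mathbf x}_s-\mathbf P\mathbf x_s,\qquad
\mathbf r_s=b_s(\mathbf P\mathbf x_s;\widetilde{\mathbf L})-\mathbf Pb_s(\mathbf x_s;\mathbf L).
$$

The pair $(\mathbf P^\top\widetilde{\mathbf x}_t,\mathbf x_t)$ couples $\widetilde\pi_t^{\mathbf P}$ and $\pi_t^{\mathbf P}$ at cost $\mathbb E\|\mathbf z_t\|^2$. Since $\mathbf P$ commutes with $\mathbf\Sigma_s$, the noise cancels in $\mathbf z$. Thus $\mathbf z$ is almost surely absolutely continuous, with $\mathbf z_0=\mathbf 0$ and $\dot{\mathbf z}_s=b_s(\widetilde{\mathbf x}_s;\widetilde{\mathbf L})-b_s(\mathbf P\mathbf x_s;\widetilde{\mathbf L})+\mathbf r_s$ for almost every $s$. By (5),

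$$
\langle\mathbf z_s,\dot{\mathbf z}_s-m\mathbf z_s\rangle\le\langle\mathbf z_s,\mathbf r_s\rangle. \tag{7}
$$

By (4) at $\mathbf P\mathbf x_s$ and (3), we have $\|\mathbf r_s\|\le\gamma_H\|\mathbf x_s\|+\gamma_u\|g(\mathbf x_s,s)\|$. The triangle inequality in $L^2$ then gives

$$
\mathbb E\|\mathbf r_s\|^2\le D^2\qquad(0\le s\le t). \tag{8}
$$

**Completing the square.** Fix $c>0$ and put

$$
k_s=e^{m(t-s)},\qquad A_s=c+\int_0^sk_\tau\,d\tau,\qquad \mathbf q_s=\frac{k_s\mathbf z_s}{A_s}.
$$

Since $\mathbf q_s$ is a positive multiple of $\mathbf z_s$, the quotient rule and (7) give, for almost every $s$,

$$
\frac{d}{ds}\frac{\|k_s\mathbf z_s\|^2}{A_s}
=k_s\big(2\langle\mathbf q_s,\dot{\mathbf z}_s-m\mathbf z_s\rangle-\|\mathbf q_s\|^2\big)
\le k_s\big(2\langle\mathbf q_s,\mathbf r_s\rangle-\|\mathbf q_s\|^2\big)
\le k_s\|\mathbf r_s\|^2. \tag{9}
$$

The last step is $\|\mathbf r_s-\mathbf q_s\|^2\ge0$. Integrating over $[0,t]$, with $\mathbf z_0=\mathbf 0$, $k_t=1$ and $A_t=c+\Omega_t$, we obtain

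$$
\|\mathbf z_t\|^2\le(c+\Omega_t)\int_0^tk_s\|\mathbf r_s\|^2\,ds. \tag{10}
$$

The integrand is nonnegative, so expectation and integration can be exchanged. By (8),

$$
W_2^2(\widetilde\pi_t^{\mathbf P},\pi_t^{\mathbf P})\le\mathbb E\|\mathbf z_t\|^2\le(c+\Omega_t)\,\Omega_tD^2 .
$$

Letting $c\downarrow0$ proves (6). ∎

## Appendix B: Proof of Proposition 1

The function $\varphi(\lambda)=\frac{bK}{2}\max\{1-\lambda/2,0\}^{K-1}$ is nonnegative and convex on $\mathbb R$. It equals $-h'$ on $[0,2]$, and $\int_0^\infty\varphi=b$. Its average over $[\mu-v,\mu+v]$ is $\frac12\int_{-1}^1\varphi(\mu+v\tau)\,d\tau$. This expression is even and convex in $v$, hence nondecreasing for $v\ge0$.

The intervals $[\lambda_1,\lambda_2]\subseteq[0,\lambda_1+\lambda_2]$ have the same midpoint. Therefore

$$
\frac{|h(\lambda_2)-h(\lambda_1)|}{\lambda_2-\lambda_1}
=\frac1{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}\varphi
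\le\frac1{\lambda_1+\lambda_2}\int_0^{\lambda_1+\lambda_2}\varphi
\le\frac b{\lambda_1+\lambda_2}.
$$

Equality holds at $(\lambda_1,\lambda_2)=(0,2)$, so $C_{\mathrm{IL}}(h)=b/2$. ∎
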